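\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,listings,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\op}[1]{\textup{\texttt{#1}}}

\title{LL/SC in Linear Shared Space\\ with No Limit on Outstanding Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider implementations of $m$ LL/SC objects for $n$ processes from bounded base objects, with a constant number of shared memory steps per operation.
The most space-efficient published algorithm, by Bencivenga, Habashi, and Woelfel, is randomized and uses $O(m+n\tau)$ base objects, where $\tau$ bounds the number of outstanding \op{LL()} operations per process.
For unrestricted LL/SC we have $\tau=m$, and this is no better than implementing each object separately.

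We show that the number of shared objects need not depend on $\tau$.
We give a deterministic implementation from $m$ CAS objects and $n$ registers, with tags of $O(\log(n\tau))$ bits, in which every operation takes at most eight steps.
For word-sized values, this space bound is asymptotically optimal among deterministic constant-step implementations from CAS objects and registers.
As in the algorithm above, private memory and local computation are not counted; ours are polynomial in $n$ and $m$.

Using also fetch-and-increment/decrement objects, we obtain an implementation from $O(m+n)$ base objects that preserves quiescent history independence (QHI) of the shared memory, with constant expected step complexity against the weak adaptive adversary.
In contrast, an LL/SC implementation that is itself QHI needs $n\tau$ shared bits, whatever its primitives and running time.
\end{abstract}

\section{Introduction}

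A process that reads a Compare-And-Swap (CAS) object and later finds the same value in it cannot conclude that the object was left alone in between.
This is the ABA problem.
Load-Linked/Store-Conditional (LL/SC) does not have it.
An \op{LL()} reads the object and gives the caller a link to it, and a later \op{SC()} by that process takes effect exactly if nobody has stored to the object since.
Processors offer CAS but not LL/SC with these semantics, so a long line of work asks what it costs to build the latter from the former~\cite{AM95,Moir97,JP03,AW15,BW20,BHW26}.

With unbounded version numbers the cost is negligible.
With bounded base objects and constant step complexity, a single LL/SC object for $n$ processes takes $\Theta(n)$ CAS objects and registers~\cite{JP03,AW15}.
This paper is about how the cost grows with the number $m$ of objects.

Previous constant-step algorithms beat the product $nm$ only by restricting the program that uses them.
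They assume that each process has at most $\tau$ \emph{outstanding} \op{LL()} operations, and they reserve shared memory for each of the $n\tau$ possible links.
The specification of LL/SC contains no such limit.
A process that links to all objects and then validates them, to obtain a consistent view, has $\tau=m$.
The abstract state then includes $nm$ independent link bits, and one might expect shared memory to have to grow accordingly.

We show that it does not.
The $n$ additional base objects are paid for once, and each further LL/SC object costs a single CAS object, however the objects are used.

\subsection{Optimal Space Complexity}

Following~\cite{AW15,BHW26}, the space complexity of an implementation is its number of bounded shared base objects, and a step is an operation on one of them.
The table compares algorithms with constant step complexity.
For the randomized ones the step bound holds in expectation against the weak adaptive adversary, and FAID stands for fetch-and-increment/decrement.

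\begin{center}\small
\begin{tabular}{llllc}
\hline
 & Space & Space for $\tau=m$ & Type & Preserves QHI\\
\hline
$m$ copies of \cite{JP03} & $O(nm)$ & $O(nm)$ & deterministic, CAS & no\\
Blelloch and Wei \cite{BW20} & $O(m+n^2\tau)$ & $O(n^2m)$ & deterministic, CAS & no\\
Bencivenga et al.\ \cite{BHW26,BW26} & $O(m+n\tau)$ & $O(nm)$ & randomized, CAS, FAID & yes\\
Theorem~\ref{thm:main1} & $m+n$ & $m+n$ & deterministic, CAS & no\\
Theorem~\ref{thm:main2} & $O(m+n)$ & $O(m+n)$ & randomized, CAS, FAID & yes\\
\hline
\end{tabular}
\end{center}

Our first algorithm uses $m$ CAS objects and $n$ single-writer registers.
In shared memory, $\tau$ affects only the tags, which have $O(\log(n\tau))$ bits, so one may always take $\tau=m$.
Together with the lower bound of Aghazadeh and Woelfel~\cite{AW15}, this settles the space complexity of deterministic constant-step LL/SC from CAS objects and registers.
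For word-sized values it is $\Theta(m+n)$, for every $\tau$ (Corollary~\ref{cor:opt}).

The main new tool is a \emph{lease}.
A lease protects a tag from reuse, takes up no shared memory once granted, and expires only when its holder has taken a certain number of further steps.
To honor leases, each process must detect whether each other process has moved.
These are $n^2$ new instances of the ABA problem.
We solve them with leases as well, and show by induction on time that this circular construction is sound.

The result has a price in private memory.
The $n\tau$ link bits must be represented somewhere, and our algorithms keep a conservative approximation of them in $O(n(n+\tau)(n+m))$ private words per process.
We therefore claim no improvement in the measure of~\cite{BW20}, which also counts private memory and local steps.
Our tags are also longer than those of~\cite{BHW26}, by a constant factor.

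\subsection{History Independence}

A concurrent object is \emph{quiescently history independent} (QHI) if, whenever no operation is pending, its shared memory is a function of its abstract state~\cite{ABFOS24}.
Bencivenga, Habashi, and Woelfel~\cite{BHW26} observed that LL/SC needs only a weaker property to serve in QHI algorithms such as the hash table of~\cite{ABFOS25}.
It is enough that memory be canonical when, in addition, no \op{LL()} is outstanding.
They call such an implementation \emph{QHI-preserving}.

Our second algorithm is QHI-preserving and uses $O(m+n)$ base objects.
It has the same primitives, adversary, and asymptotic step complexity as the algorithm of~\cite{BHW26}.
Given hardware swap, it also supports the \op{Swap()} operation that Bencivenga and Woelfel~\cite{BW26} recently added.
As in those papers, the observer sees shared memory only.
Our private tables, unlike theirs, may retain information about the past.

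To preserve QHI, a program must clear its links before each of its operations returns.
With the algorithm of~\cite{BHW26} it must also clear them early enough to keep $\tau$ small, and that paper asks for a general way of inserting clear-link operations that preserves space complexity.
With our algorithm it suffices to clear all links at the end of each operation.
This answers the question for $m=\Omega(n)$, for deterministic programs that carry no link from one operation to the next (Corollary~\ref{cor:compile}).

Finally, the weaker property is essential for such a space bound.
An LL/SC implementation that is itself QHI needs $n\tau$ shared bits (Theorem~\ref{thm:lower}).
For $n$ unrestricted one-bit objects, preserving QHI thus takes $O(n\log n)$ shared bits, while being QHI takes at least $n^2$.

\subsection{Other Related Work}

Tags that belong to a process, and are recycled by reading one announcement per operation, appear in the constructions of Anderson and Moir~\cite{AM95}, Moir~\cite{Moir97}, and Aghazadeh and Woelfel~\cite{AW15}.
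Announcing a value and then reading it again is also the basis of hazard pointers~\cite{Mic04}.
In these algorithms an announcement stays in shared memory for as long as it is needed.
Hazard eras~\cite{RC17} and interval-based reclamation~\cite{WICBS18} protect everything that was in use at some time, as we do, but they rely on an unbounded clock.
Bounded detection of another process's progress is classically done with handshake bits for each pair of processes~\cite{Pet83,AADGMS93}.
We borrow the word ``lease'' from Gray and Cheriton~\cite{GC89}, whose leases expire in real time.

Our second algorithm reuses several ideas.
Random probing of usage counts, activity counters, and the treatment of tag zero come from~\cite{BHW26}.
Claiming a tag exclusively, counting the objects that contain it, and bounding the number of tagged objects come from~\cite{BW26}.
We add generations, within which leases take over from usage counts, and a way to erase the lease registers with a constant number of steps per operation.

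Other implementations provide durability, using unbounded sequence numbers~\cite{JJJ23}, or strong linearizability~\cite{NW24}.
We do not pursue these properties.

\section{Preliminaries}

There are $n\ge2$ asynchronous processes, numbered $1,\dots,n$.
The base objects are registers, readable CAS objects, and readable FAID objects.
The operations \op{FAI()} and \op{FAD()} add and subtract one, and return the previous value.
We regard local computation as part of the preceding step or invocation.
A \emph{point} is a step, an invocation, or the start of the execution, and the state at a point is the state just after it.

The \emph{weak adaptive adversary} sees all past coin flips, but cannot schedule a step between a coin flip and the next step of the same process.
Coin flips will affect running time only.

\subsection{Sequential Specification}

Object $i\in\{1,\dots,m\}$ has a value and a set of processes that have an \emph{open link} to it, initially empty.
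The operations of process $p$ are as follows.
\begin{itemize}
\item \op{Read($i$)} returns the value. \op{LL($i$)} does the same and opens $p$'s link.
\item \op{VL($i$)} returns whether $p$'s link is open, and \op{CL($i$)} closes it.
\item \op{Swap($i,v$)} stores $v$, closes all links to the object, and returns the previous value.
\item If $p$'s link is open, \op{SC($i,v$)} stores $v$, closes all links to the object, and returns true. Otherwise it only returns false.
\end{itemize}
The \op{Swap()} operation is optional.
It is the only one for which we need the base objects to support swap.
Our correctness condition is linearizability~\cite{HW90}.

\subsection{Outstanding LL() Operations}

Process $p$ has an \emph{outstanding} \op{LL($i$)} from the invocation of an \op{LL($i$)} until it completes an \op{SC($i,\cdot$)}, a \op{Swap($i,\cdot$)}, a \op{CL($i$)}, or a \op{VL($i$)} that returns false.
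We fix $\tau\in\{1,\dots,m\}$ and consider executions in which no process has outstanding \op{LL()} operations on more than $\tau$ objects at once.
For $\tau=m$ these are all executions.

\subsection{History Independence}

A state is \emph{quiescent} if no operation is pending.
It is \emph{settled} if, moreover, no \op{LL()} is outstanding.
An implementation is \emph{QHI} if in reachable quiescent states the shared memory is determined by the abstract state, which for LL/SC includes the open links~\cite{ABFOS24}.
An LL/SC implementation is \emph{QHI-preserving} if in reachable settled states the shared memory is determined by the $m$ values~\cite{BHW26}.
Both conditions must hold for all outcomes of the coin flips.

\section{Implementation}

\subsection{High-Level Description}

Object $i$ is stored in a CAS object $L[i]$ together with a \emph{stamp}.
Each process owns a finite set of stamps and attaches one of them to every value it stores.
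A process validates a link by checking that the stamp is unchanged.
So the owner of a stamp must not put it back into $L[i]$ while another process relies on it.

A process $q$ announces a stamp in its register $A[q]$ before relying on it.
It uses the same register for all its links, so an announcement may be overwritten before the owner $p$ sees it.
The owner compensates by being pessimistic.
It looks at $A[q]$ once in every $n$ of its operations.
If $q$ has written at all since the previous look, then $p$ assumes that $q$ has linked to every stamp that $p$ had in memory during this window, and it records these stamps privately.
For any one object there are only $O(n)$ of them.

Two facts bound the number of records that $p$ must keep.
First, a process that takes no steps causes no new records.
Second, a process that does take steps announces its links again, one per operation, in round-robin order.
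After $O(n+\tau)$ further windows in which $q$ has written, every link covered by an old record has been dropped or announced again, so that record can be discarded.

It remains for $p$ to find out whether $q$ has written.
Missing a write would be unsafe.
Assuming writes that did not happen would be unsafe too, since it would push out the records of a sleeping process.
We therefore give $A[q]$ a stamp of its own, and $p$ protects that stamp in the same way, by an announcement in $A[p]$.

\subsubsection{History Independence}

The registers $A[q]$ must be blank in a settled state.
A process cannot simply erase its register when it has no links left, because its stamps may still be in use, and the others depend on its register to detect its steps.

We therefore use leases only when the system is busy.
A counter $G$ counts, roughly, the outstanding links.
While $G\le n$, usage counts for $O(n)$ tags suffice, as in~\cite{BHW26,BW26}.
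We call these tags \emph{colors}.
When $G$ exceeds $n$, a process reserves one color and opens a \emph{generation}, which is a new instance of the lease algorithm.
All tags of the generation share its color and differ in their stamps.
When $G$ is small again, the generation is closed, and from then on the usage count of its color protects all its surviving tags.

The counter also distributes the work of erasing $A$.
The process that lowers $G$ from $j$ to $j-1$, where $j\le n$, erases $A[j]$.
Every register gets its turn as $G$ falls to zero.

\subsection{Pseudocode}

Let
\[
K=3\max\{n,\tau\},\qquad D=2K+2,\qquad N=n(D+1)(3n+2).
\]
The \emph{stamps of $p$} are the elements of $\{p\}\times\{1,\dots,2N\}$.
There is also a blank stamp $\bot$, which has no owner.
The entries of $L$ and $A$ are called \emph{cells}.
A step that writes a stamp $s\ne\bot$ to a cell \emph{installs} $s$ in it; a failed CAS installs nothing.

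Process $p$ has a private array $d$ of \emph{links}.
Entry $d[i]$ is either \op{none}, its initial value, or a value read from $L[i]$.
The process also has the following private \emph{lease data}.
\begin{itemize}
\item For each cell $x$, the stamp $\mathit{last}[x]$ that $p$ installed in $x$ most recently, initially $\bot$.
\item For each process $q$, including $p$, a \emph{window} $W[q]$, which is a set of pairs (cell, stamp), and a list $\mathit{Log}[q]$ of \emph{records}, which are pairs (window, stamp). Both are initially empty.
\item For each $q$, a variable $\mathit{seen}[q]$, initially \op{none}. This value differs from all stamps and from $\bot$.
\item A process number $\mathit{next}$, initially 1, and a queue $Q$ of object indices, initially empty.
\end{itemize}
\emph{Whenever $p$ installs $s$ in $x$, it sets $\mathit{last}[x]$ to $s$ and adds $(x,s)$ to every $W[q]$.}
We leave this out of the code.

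A stamp $s$ of $p$ is \emph{clear for $x$} if, for every $q$, we have $(x,s)\notin W[q]$, and $\mathit{Log}[q]$ has no record $(W',a)$ with $(x,s)\in W'$ or $a=s$.

\paragraph{Lease procedures (code for process $p$).}\mbox{}
\begin{lstlisting}
Fresh(x):    return the least stamp of p that is clear for x
Beat(a):     A[p].Write((Fresh(A[p]), a))
Lease(x,s):  Beat(s); return x.Read()
Drop(i):     d[i] := none; remove i from Q if it is there
Tick():      Look(); Renew()

Look():
    q := next; next := (next mod n) + 1
    s := A[q].Read().stamp
    y := Lease(A[q], s)
    if not (seen[q] = s and s = y.stamp):
        append (W[q], y.note) to Log[q]; keep only its newest D records
    if s = y.stamp: seen[q] := s
    else: seen[q] := none
    W[q] := {(x, last[x]) : last[x] $\ne\bot$}

Renew():
    if Q is empty: return
    i := front of Q
    y := Lease(L[i], d[i].stamp)
    if y.tag = d[i].tag: move i to the back of Q
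    else:
        Drop(i)
        if y.tag = 0: d[i] := y           // happens in Algorithm 2 only
\end{lstlisting}

\paragraph{Algorithm 1 (deterministic).}
The CAS object $L[i]$ holds a pair (\op{val}, \op{tag}), in which the tag is just a stamp.
The register $A[p]$ holds a pair of stamps (\op{stamp}, \op{note}).
All stamps are initially $\bot$.
\begin{lstlisting}
LL(i):
    Drop(i); Tick()
    y := L[i].Read(); y' := Lease(L[i], y.stamp)
    if y'.tag $\ne$ y.tag: return y.val
    d[i] := y'; append i to Q; return y'.val

SC(i,v):
    Tick()
    ok := d[i] $\ne$ none and L[i].CAS(d[i], (v, Fresh(L[i])))
    Drop(i); return ok

VL(i):
    if d[i] $\ne$ none and L[i].Read().tag = d[i].tag: return true
    Drop(i); return false

Swap(i,v):  Tick(); y := L[i].Swap((v, Fresh(L[i]))); Drop(i); return y.val
CL(i):      Drop(i)
Read(i):    return L[i].Read().val
\end{lstlisting}

\paragraph{Algorithm 2 (QHI-preserving).}
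The colors are $1,\dots,18n$.
The tag of $L[i]$ is now either $0$ or a pair (color, stamp).
Each $A[p]$ is a CAS object that holds $0$ or a triple (color, stamp, note).
One more cell, the CAS object $H$, holds $0$ or a color.
There are FAID objects $R[c]$ for each color $c$, $C[i]$ for each object $i$, and $G$.
All shared data other than the $m$ values is initially $0$.
Each process has a private set $J$, initially empty, and a private variable \op{gen}.

We write \op{col($y$)} for the color in $y$, or $0$ if there is none.
The calls \op{Inc($y$)} and \op{Dec($y$)} apply \op{FAI()} and \op{FAD()} to $R[\op{col}(y)]$, and do nothing if $\op{col}(y)=0$.
The lease procedures change in three ways.
In \op{Look()}, the stamp and note of a value whose color is not \op{gen} are taken to be $\bot$.
After \op{Drop()} removes a link $y$, it calls \op{Dec($y$)}.
Finally, \op{Beat()} is replaced by the version below.
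\begin{lstlisting}
Claim():
    loop:
        c := a uniformly random color
        if R[c].FAI() = 0: return c
        R[c].FAD()

Pin(x):
    y := x.Read(); Inc(y); y' := x.Read()
    if col(y') = col(y): return y'
    Dec(y); return 0

Put(x,old,new):
    Inc(new)
    if x.CAS(old,new): Dec(old); return true
    Dec(new); return false

Beat(a):
    new := (gen, Fresh(A[p]), a)
    if not Put(A[p], A[p].Read(), new): Put(A[p], 0, new)

Enter(c):
    if H.Read() $\ne$ c: return false
    if col(A[p].Read()) $\ne$ c: reinitialize the lease data     // d is kept
    gen := c; Tick(); return true

NewTag(i):
    if G.Read() > n: c := Claim(); Put(H,0,c); Dec(c)
    c := Pin(H)
    if c $\ne$ 0 and Enter(c):
        s := Fresh(L[i])
        if H.Read() = c: return (c,s)
    Dec(c); return (Claim(), $\bot$)

Acquire(i):
    y := L[i].Read(); Inc(y); y' := L[i].Read()
    if y'.tag = y.tag and y.tag $\ne$ 0 and Enter(col(y)):
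        y' := Lease(L[i], y.stamp)
        if y'.tag = y.tag: append i to Q
    if y'.tag $\in$ {y.tag, 0}: d[i] := y'
    if y'.tag $\ne$ y.tag: Dec(y)
    if d[i] $\ne$ none: return y'.val
    return y.val

Join(i):
    if i $\notin$ J: add i to J; G.FAI(); C[i].FAI()

Leave(i):
    if i $\notin$ J: return
    remove i from J; Drop(i)
    if C[i].FAD() = 1:
        Acquire(i)
        if d[i] $\ne$ none and d[i].tag $\ne$ 0 and C[i].Read() = 0:
            Put(L[i], d[i], (d[i].val, 0))
        Drop(i)
    j := G.FAD()
    if j $\le$ n: Close(); Wipe(j); Wipe(p)

Close():
    c := Pin(H)
    if c $\ne$ 0 and G.Read() $\le$ n: Put(H,c,0)
    Dec(c)

Wipe(q):
    y := Pin(A[q])
    if y $\ne$ 0 and H.Read() $\ne$ col(y): Put(A[q], y, 0)
    Dec(y)

LL(i):  Join(i); Drop(i); return Acquire(i)

SC(i,v):
    if i $\notin$ J: return false
    z := NewTag(i)
    ok := d[i] $\ne$ none and
          (Put(L[i], d[i], (v,z)) or Put(L[i], (d[i].val,0), (v,z)))
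    Dec(z); Leave(i); return ok

VL(i):
    if d[i] $\ne$ none and L[i].Read().tag $\in$ {d[i].tag, 0}: return true
    Leave(i); return false

Swap(i,v):
    Join(i); z := NewTag(i)
    y := L[i].Swap((v,z)); Dec(y); Leave(i); return y.val

CL(i):    Leave(i)
Read(i):  return L[i].Read().val
\end{lstlisting}

\subsection{Low-Level Description}

Conditions are evaluated from left to right, stopping as soon as the outcome is known.
All statements that follow an \op{if} on the same line belong to it.

A \emph{beat} of $p$ is the step in which \op{Beat()} writes to $A[p]$.
In a \op{Look()} at $q$, the second read of $A[q]$ is called the \emph{sample}.
The look is \emph{quiet} if it appends no record.
The two parts of a record serve different cases.
The window covers reads that $q$ has already made.
The note covers the one read that $q$ may have announced and not yet made.

An \emph{update} of $L[i]$ is a successful CAS on it by \op{SC()} outside \op{Leave()}, or the swap in \op{Swap()}.
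A \emph{reset} of $L[i]$ is a successful CAS on it in \op{Leave()}.
No other step changes $L[i]$.
Updates never write tag $0$, while resets write tag $0$ and keep the value.

A link is \emph{created} at the last read of $L[i]$ in the \op{LL()} of Algorithm~1, or in \op{Acquire()}.
When \op{Renew()} replaces a link by one with tag $0$, we regard the result as the same link.
A link created inside \op{Leave()} serves only the reset, and is dropped before \op{Leave()} returns.

A \emph{registration} of $p$ for $i$ lasts from its \op{G.FAI()} in \op{Join($i$)} to its \op{G.FAD()} in the matching \op{Leave($i$)}.
So $G$ is the number of registrations.
In Algorithm~2, a process holds a link $d[i]$ only while it is registered for $i$.
It beats or calls \op{NewTag()} only while it has some registration, and it updates $L[i]$ only while it is counted in $C[i]$.
An idle process is registered for $i$ only if it has an outstanding \op{LL($i$)}.
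Hence $G\le n(\tau+1)$ and $C[i]\le n$.

\section{Analysis}

We first analyze the lease procedures in a form that applies both to Algorithm~1 and to a single generation of Algorithm~2.
We then treat complexity, history independence, and linearizability in turn.

\subsection{Leases}

\begin{definition}\label{def:lease}
If a call \op{Lease($x,s$)} by $q$, with $s\neq\bot$, reads stamp $s$ from $x$ at point $u$, then $q$ is \emph{granted a lease} on $(x,s)$ at $u$.
The lease is \emph{live} at a point $t\ge u$ if $q$ performs at most $K$ beats in $(u,t]$.
\end{definition}

\begin{definition}\label{def:disc}
An execution of the lease procedures is \emph{disciplined} if the following hold.
\begin{enumerate}
\item[(D1)] At the start, all cells have stamp $\bot$ and all lease data have their initial values.
\item[(D2)] A stamp of $p$ is installed in $x$ only by $p$, which obtained it from \op{Fresh($x$)} after its previous installation in $x$, if any.
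The stamp and note of $A[q]$ change only in beats of $q$.
The stamp of $L[i]$ may be replaced by $\bot$ at any time.
\item[(D3)] Each process proceeds in \emph{rounds}.
A round is a \op{Tick()}, followed by at most one further \op{Lease()} and at most one installation in an entry of $L$.
\item[(D4)] An index $i$ is appended to $Q$ only when \op{Lease($L[i],s$)} reads stamp $s$, and then $d[i]$ is set to the value read.
At the start of each round, $|Q|\le\tau$.
\end{enumerate}
\end{definition}

Executions of Algorithm~1 are disciplined.
For (D4), note that $i$ is in $Q$ only while an \op{LL($i$)} is outstanding.

\begin{lemma}\label{lem:count}
Under (D3), a process performs at most $3n$ beats between consecutive samples of the same $A[q]$, and also before its first such sample.
At every point, at least $N$ of its stamps are clear for any given cell.
\end{lemma}
\begin{proof}
A round has at most three beats, of which one precedes its sample.
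Samples of $A[q]$ are $n$ rounds apart, so at most $2+3(n-1)+1=3n$ beats lie between two of them, and no more precede the first.
Such a period also contains at most $n$ installations in $L$.
For a fixed cell, a window therefore holds at most $3n+1$ stamps, and a record excludes at most $3n+2$.
There are $n$ current windows and at most $nD$ records, so at most $N$ of the $2N$ stamps are excluded.
\end{proof}

Thus \op{Fresh()} always finds a stamp.
This argument does not depend on the values that the process reads.

\begin{lemma}[Lease Invariant]\label{lem:lease}
Consider a disciplined execution, a point $t$, a cell $x$, and a stamp $s$ of process $p$.
\begin{enumerate}
\item[(a)] If $x$ contains $s$ at $t$, then $(x,s)$ is in each of $p$'s windows $W[q]$ at $t$. In particular, $s$ is not clear for $x$.
\item[(b)] If a lease on $(x,s)$ is live at $t$, then $s$ is not clear for $x$ at $t$.
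\item[(c)] If a lease on $(x,s)$ is live at $t$, then $s$ is not installed in $x$ at $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $x$ contains $s$, then $p$ has $\mathit{last}[x]=s$, by (D2).
Every $W[q]$ always contains $(x,\mathit{last}[x])$ when $\mathit{last}[x]\ne\bot$.
This proves (a).
We prove (b) and (c) together by induction on $t$, so assume that they hold at all earlier points, for all cells and all stamps.

For (c), suppose that $s$ is installed in $x$ at $t$.
By (D2), $s$ was clear for $x$ at some $t_0<t$, and was not installed in $x$ during $(t_0,t)$.
By (a), $x$ does not contain $s$ anywhere in $[t_0,t)$.
A lease on $(x,s)$ that is live at $t$ was therefore granted before $t_0$, and was live at $t_0$.
This contradicts (b) at $t_0$.

For (b), let the lease be granted to $q$ at $u\le t$.
Let $b<u$ be the beat of the same \op{Lease()} call.
Then $q$ does not beat in $(b,u]$, and the note of $A[q]$ is $s$ throughout $[b,u]$.
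By (a), $p$ has $(x,s)\in W[q]$ at $u$.
If $p$ takes no sample of $A[q]$ in $(b,t]$, the pair is still in $W[q]$ at $t$, and we are done.
Otherwise let $r$ be the first such sample.
We show that the look containing $r$ appends a record, that this record excludes $s$, and that it is still stored at $t$.

\emph{The look is not quiet.}
Suppose it is, and let $s'$ be the stamp read at $r$.
Then $\mathit{seen}[q]=s'$ before $r$, so $p$'s previous look at $q$ read $s'$ twice.
Let $r^-$ be the sample of that look.
By the choice of $r$ we have $r^-<b$.
The last beat of $q$ before $r$ occurs at some $w\in[b,r)$, and it installs $s'$ in $A[q]$.
In particular $s'\ne\bot$, so $p$ was granted a lease on $(A[q],s')$ at $r^-$.
By Lemma~\ref{lem:count} and $3n\le K$, that lease is live at $w$.
This contradicts (c) at $w<t$.

\emph{The record excludes $s$.}
If $r<u$, then its note is $s$.
If $r>u$, then its window contains $(x,s)$, because $W[q]$ loses no element between $u$ and $r$.

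\emph{The record is stored at $t$.}
Number $p$'s looks at $q$ consecutively, and let look $j_0$ be the one containing $r$.
For $j>j_0$, let $I_j$ be the interval from the first read of look $j-1$ to the sample of look $j$.
If $q$ does not beat in $I_j$, then the four reads of these two looks agree, and look $j$ is quiet.

If the record has been discarded by $t$, then $D$ further looks $j_1<\dots<j_D$ have appended records by $t$.
The $K+1$ intervals $I_{j_2},I_{j_4},\dots,I_{j_D}$ are pairwise disjoint and lie in $(r,t]$, and each contains a beat of $q$.
Since $r>b$ and $q$ does not beat in $(b,u]$, all these beats lie in $(u,t]$.
So the lease is not live at $t$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:queue}
In a disciplined execution, whenever $i$ is in $q$'s queue and $q$'s link $d[i]$ has stamp $s\ne\bot$, process $q$ has a live lease on $(L[i],s)$.
\end{lemma}
\begin{proof}
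Such a lease is granted whenever $i$ is appended or moved to the back of $Q$.
Suppose this happens in round $j$.
At the start of round $j+1$, at most $\tau-1$ entries precede $i$, and each \op{Renew()} takes one entry off the front.
So, unless $i$ is removed earlier, the \op{Renew()} of some round up to $j+\tau$ reads $L[i]$, and at that read either a new lease is granted or $i$ is removed.
Until then $q$ performs at most $1+3(\tau-1)+2\le K$ beats.
\end{proof}

\subsection{Colors and Generations}

This subsection concerns Algorithm~2.
Think of an increment of $R[c]$ as creating a \emph{unit} of color $c$, held by the calling operation.
A step that overwrites a cell passes a unit of the new color to the cell, and passes the cell's unit of the old color to the caller.
When \op{Acquire()} creates a link with a nonzero tag, its unit passes to the link, and \op{Drop()} takes it back.

By inspection of the code, every decrement destroys a unit held by the caller, and an operation holds no unit when it returns.
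A pending operation holds at most two units: one obtained in \op{Claim()}, \op{Pin()}, or \op{Acquire()}, and one that it is moving into or out of a cell or link.
This gives the following.

\begin{lemma}\label{lem:units}
$R[c]$ equals the number of cells and links of color $c$, plus the number of units of color $c$ held by pending operations.
Pending operations hold at most $2n$ units in total.
\end{lemma}

A unit held by an operation becomes a \emph{pin} when the \op{FAI()} in \op{Claim()} returns $0$, when the second read in \op{Pin()} confirms the color, or when the second read in \op{Acquire()} confirms the tag.
The \emph{references} to $c$ are the cells, links, and pins of color $c$.
A process writes a color to a cell only while it holds a pin of that color.

For the analysis, we give each reference a \emph{label}.
A pin from \op{Claim()} gets a label never used before.
Any other pin gets the label of the cell whose read confirmed it.
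A cell gets the label of the writer's pin, and a link gets the label of the pin from which it is made.

\begin{lemma}\label{lem:label}
At every point, all references to the same color have the same label.
\end{lemma}
\begin{proof}
A new label for $c$ appears only when $R[c]$ was $0$, and then there were no references to $c$, by Lemma~\ref{lem:units}.
Every other new reference copies the label of a reference to $c$ that exists at that moment.
\end{proof}

A label that gets into $H$ is a \emph{generation}.
It is \emph{open} while it is in $H$, and \emph{closed} once a \op{Close()} has removed it.
A generation is never reopened, since a color is written to $H$ only directly after its \op{Claim()}.

A label from the last line of \op{NewTag()} is \emph{single-use}, as it is written to a cell at most once.
Nonzero tags with stamp $\bot$ have single-use labels.
All other nonzero tags, and all nonzero values in $A$, are written by a process that has seen their color in $H$ while holding its pin.
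Their labels are therefore generations that have already been opened.

\begin{lemma}\label{lem:gen}
Let $\gamma$ be a generation of color $c$, and consider the interval in which it is open.
Read every stamp and note in a cell not of color $c$ as $\bot$, and consider only the rounds started by calls of \op{Enter()} that read $\gamma$ from $H$.
The result is a disciplined execution.
In particular, no process reinitializes its lease data after its first such round while $\gamma$ is open.
\end{lemma}
\begin{proof}
Throughout the interval, color $c$ has label $\gamma$, by Lemma~\ref{lem:label}.
At its start, no entry of $L$ or $A$ has this label, so all stamps read as $\bot$.

No \op{Wipe()} erases a value of color $c$ in the interval.
Indeed, a process that does so holds a pin of color $c$ from its \op{Pin()} call until its CAS, so the label of that pin is $\gamma$.
The pin was confirmed in $A$, so $\gamma$ had been opened by then.
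The process then read a value other than $c$ from $H$, so $\gamma$ was closed before the CAS, a contradiction.

The first \op{Enter()} of $p$ that reads $\gamma$ does not find color $c$ in $A[p]$, since only $p$ could have written it.
So this call initializes the lease data, which gives (D1).
It then beats in color $c$.
All work of $p$ for earlier generations precedes this call and, during the interval, writes other colors only.
Hence $A[p]$ keeps color $c$ while $\gamma$ is open, and $p$ does not reinitialize again.

One of the two \op{Put()} calls in \op{Beat()} succeeds, since other processes can change $A[p]$ only to $0$.
Resets and writes of other colors amount to writing $\bot$ to $L$, or to an entry of $A$ that already reads as $\bot$.
This gives (D2).
Conditions (D3) and (D4) follow from the code.
For the bound on $|Q|$, note that a link created in \op{Leave()} is dropped before the next round starts.
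\end{proof}

A process may still be in a round when its generation closes.
Its rounds since its last initialization always have the form in (D3), so \op{Fresh()} still finds a stamp.
We need nothing else about \op{Fresh()} in such a round.

\subsection{Complexity}

\begin{lemma}\label{lem:zero}
In Algorithm~2, if no process is registered for $i$ at point $t$, then $L[i]$ has tag $0$ at $t$.
Hence at most $G$ entries of $L$ have a nonzero tag.
\end{lemma}
\begin{proof}
If $C[i]$ has never been incremented, then $L[i]$ has never been updated.
Otherwise consider the last decrement of $C[i]$ up to $t$.
It returns 1, and $C[i]=0$ from then until $t$.
So in this period $L[i]$ can change only by a reset.
The decrementing process has ended its registration by $t$, and so has finished its attempt to reset the tag.
Its \op{Acquire($i$)} created a link, because the tag could change only to $0$.
If the tag of that link is not $0$, then the process read $C[i]=0$ and applied its CAS, which fails only if the tag is already $0$.
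\end{proof}

The next lemma shows that $O(n)$ colors suffice, even though $G$ may be as large as $nm$.

\begin{lemma}\label{lem:colors}
At every point $t$, at most $7n+2$ entries of $R$ are nonzero.
\end{lemma}
\begin{proof}
Let $t_0\le t$ be the last point at which $G\le n$.
A process that closes a generation in $(t_0,t]$ has pinned that same generation in $H$, by Lemma~\ref{lem:label}, and has afterwards read $G\le n$.
That read is no later than $t_0$, so the generation was open at $t_0$.
Hence at most one generation is closed in $(t_0,t]$, and at most two are open at some time in $[t_0,t]$.

Call an operation \emph{exceptional} if it is pending at $t_0$ or at this closing.
There are at most $2n$ exceptional operations, and each performs at most one update.
Consider any other operation that performs an update in $(t_0,t]$.
Its \op{NewTag()} reads $G>n$, so it applies a CAS to $H$, immediately after which $H\ne0$.
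No generation is closed between this CAS and the update, so $H$ does not change.
Thus \op{NewTag()} returns a tag with the color of the open generation.

By Lemma~\ref{lem:zero}, at most $n$ entries of $L$ have a color at $t_0$.
So at most $n+2n+2$ colors appear in $L$ or $H$ during $[t_0,t]$.
A link with a color at $t$ either has one of these colors or is one of the at most $n$ links that existed at $t_0$.
The array $A$ accounts for at most $n$ further colors, and pending operations for at most $2n$.
The claim follows from Lemma~\ref{lem:units}.
\end{proof}

\begin{theorem}[Complexity]\label{thm:complexity}
Every operation of Algorithm~1 takes at most eight steps.
In Algorithm~2, \op{SC()} and \op{Swap()} take $O(1)$ expected steps against the weak adaptive adversary, and the other operations take $O(1)$ steps in the worst case.
In both algorithms, each base object stores $O(\log(n\tau))$ bits, apart from the value in $L[i]$.
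\end{theorem}
\begin{proof}
In Algorithm~1, \op{Look()} takes three steps, \op{Renew()} at most two, and the rest of an operation at most three.

Algorithm~2 has no recursion, and its only loop is in \op{Claim()}.
Only \op{SC()} and \op{Swap()} call it, at most twice each.
The increment of $R[c]$ immediately follows the random choice of $c$.
By Lemma~\ref{lem:colors}, whatever happened before, it returns $0$ with probability at least $1-(7n+2)/(18n)\ge1/2$.

There are $2nN=O(n^3(n+\tau))$ stamps and $18n$ colors.
We have seen that $G\le n(\tau+1)$ and $C[i]\le n$.
By Lemmas~\ref{lem:units} and~\ref{lem:zero}, $0\le R[c]\le 2G+3n+1$.
\end{proof}

\subsection{History Independence}

\begin{theorem}[QHI-Preserving Property]\label{thm:hi}
If Algorithm~2 is in a settled state at point $t$, then all tags, all entries of $A$, $C$, and $R$, and both $G$ and $H$ are $0$.
\end{theorem}
\begin{proof}
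Consider the execution up to $t$.
At $t$ there are no registrations and no links, so $G$ and $C$ are zero.
The tags are zero by Lemma~\ref{lem:zero}.

Call a decrement of $G$ \emph{final} if it returns at most $n$ and $G\le n$ holds from then until $t$.
The \op{Close()} after a final decrement finishes by $t$.
When it returns, every generation opened before the decrement is closed.
Otherwise that generation would be in $H$ throughout the call, and the call would pin it, read $G\le n$, and close it.
The last decrement of $G$ is final, and it follows every opening, because only registered processes open generations.
Hence $H=0$.

Now fix a process $q$.
If $q$ never beats, then $A[q]=0$.
Otherwise let $b$ be its last beat.
Call a decrement of $G$ after $b$ \emph{responsible} if it returns $q$, or if it is performed by $q$ and returns at most $n$.
There is such a decrement.
Indeed, $q$ is registered at $b$, so it decrements $G$ later.
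If this returns more than $n$, then $G\ge n\ge q$ afterwards, and on the way to $G=0$ some decrement returns $q$.

After the last responsible decrement, $G<q$ holds until $t$, since otherwise another decrement would return $q$.
So that decrement is final.
The process that performs it calls \op{Close()} and later \op{Wipe($q$)}, and the generation of the beat $b$ is closed before this \op{Wipe($q$)} begins.
Unless $A[q]$ is erased by another call first, the process pins the value written at $b$.
By Lemma~\ref{lem:label} it does not find the color of that value in $H$, and so it erases $A[q]$.
As $q$ does not beat again, $A[q]=0$ at $t$.

No cell or link has a color at $t$, and no operation is pending.
By Lemma~\ref{lem:units}, $R$ is zero.
\end{proof}

\subsection{Correctness}

The statements up to Theorem~\ref{thm:lin} hold for both algorithms.
Recall that tag $0$ never occurs in Algorithm~1.

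\begin{lemma}[Protection]\label{lem:protect}
While a process $p$ holds a link $d[i]$ with tag $z\ne0$, no step writes tag $z$ to $L[i]$.
\end{lemma}
\begin{proof}
In Algorithm~1, the tag $\bot$ is never written.
For other tags the claim follows from Lemmas~\ref{lem:queue} and~\ref{lem:lease}(c), since every link has its index in $Q$.

In Algorithm~2, let the link be created at $u$, and suppose that $q$ writes $z=(c,s)$ to $L[i]$ at $t>u$ while the link still has tag $z$.
By Lemma~\ref{lem:label}, the cell $L[i]$ at $u$, the link, and $q$'s pin all have the same label $\gamma$.
This label is written to $L[i]$ both before $u$ and at $t$, so it is not single-use.
Hence $\gamma$ is a generation, and $q$ obtained $s$ from \op{Fresh($L[i]$)} at a point $t_0<t$.
Process $q$ read $c$ from $H$ both before and after $t_0$ while holding its pin, so $\gamma$ is open at $t_0$.
We may therefore use Lemma~\ref{lem:gen} up to $t_0$, at which point $s$ is clear for $L[i]$.

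Suppose that $t_0<u$.
By Lemma~\ref{lem:lease}(a), $L[i]$ does not have tag $z$ at $t_0$.
Only $q$ writes tags with stamp $s$, and it does not write to $L[i]$ in $(t_0,t)$.
So $p$ cannot read $z$ at $u$, a contradiction.

Suppose instead that $u\le t_0$.
Generation $\gamma$ had been opened when $p$'s \op{Acquire()} confirmed its pin in $L[i]$, and it is still open at $t_0$.
So the \op{Enter()} in that \op{Acquire()} returned true, and $i$ was appended to $p$'s queue.
It is still there at $t_0$, because the link still has tag $z$ and $p$ has not reinitialized its lease data.
By Lemma~\ref{lem:queue}, $p$ has a live lease on $(L[i],s)$ at $t_0$.
This contradicts Lemma~\ref{lem:lease}(b).
\end{proof}

The argument about resets in the next proof is adapted from~\cite{BHW26}.

\begin{lemma}\label{lem:link}
Let an \op{LL($i$)} by $p$ create a link at point $u$, and let $t\ge u$ be a point at which $p$ still holds that link.
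\begin{enumerate}
\item[(a)] If $L[i]$ is not updated in $(u,t]$, then at $t$ it equals $d[i]$ or $(d[i].\mathit{val},0)$.
\item[(b)] Otherwise, its tag at $t$ is neither $d[i].\mathit{tag}$ nor $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Without updates, $L[i]$ can only have its tag set to $0$, and $d[i]$ can only change to that same pair.
This proves (a).

For (b), let $v$ be the first update in $(u,t]$.
We claim that there is no reset of $L[i]$ at any point $w\in(v,t]$.
A process that resets at $w$ holds a link with some tag $z\ne0$, and it read $C[i]=0$ after creating that link.
Since $p$ is counted in $C[i]$ throughout $[u,t]$, that read precedes $u$.
So the resetting process holds its link throughout $[v,w]$.
Its CAS succeeds, so the last write to $L[i]$ before $w$, which lies in $[v,w)$, wrote tag $z$.
This contradicts Lemma~\ref{lem:protect}.

Hence the tag of $L[i]$ is nonzero throughout $[v,t]$.
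If $d[i].\mathit{tag}\ne0$ at $t$, then the link has had this tag since $u$, and by Lemma~\ref{lem:protect} no update in $[v,t]$ writes it.
\end{proof}

\begin{theorem}[Linearizability]\label{thm:lin}
Both algorithms are linearizable, and the value of object $i$ is $L[i].\mathit{val}$.
\end{theorem}
\begin{proof}
Keep the completed operations and the pending ones that have performed an update.
Assign linearization points as follows.
\begin{itemize}
\item A \op{Swap()} or successful \op{SC()} linearizes at its update, and a \op{Read()} at its read.
\item An \op{LL($i$)} linearizes at its last read of $L[i]$ if it creates a link, and otherwise at its first.
\item A \op{VL($i$)} that finds $d[i]\ne\op{none}$ linearizes at its first read of $L[i]$.
\item A failed \op{SC()} linearizes at its response, and every remaining operation at its invocation.
\end{itemize}
Only updates change values, so \op{Read()}, \op{LL()}, and \op{Swap()} return the right values.
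Say that $p$ is \emph{valid} for $i$ if it has a linearized \op{LL($i$)}, and the last one has been followed by no update of $L[i]$ and no \op{CL($i$)} of $p$.
It remains to show that an \op{SC()} or \op{VL()} on $i$ returns true exactly if its caller is valid for $i$ just before its linearization point.

Suppose first that the operation finds a link in $d[i]$.
This link was created at the linearization point of $p$'s last \op{LL($i$)}, and $p$ has not called \op{CL($i$)} since.
For \op{VL()} the claim is then Lemma~\ref{lem:link}.
By Lemma~\ref{lem:link}(b), a CAS attempt of \op{SC()} succeeds only if $p$ is valid.
Conversely, suppose that no other update occurs up to its last attempt.
By Lemma~\ref{lem:link}(a), either the first attempt succeeds, or we are in Algorithm~2 and $L[i]=(d[i].\mathit{val},0)$.
In the latter case $L[i]$ keeps that content, and the second attempt succeeds.
So if the \op{SC()} fails, then $p$ is not valid at its response.

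Suppose now that the operation returns false because $d[i]=\op{none}$, which includes the case $i\notin J$.
If $p$ has never called \op{LL($i$)}, it is not valid.
If its last \op{LL($i$)} created no link, then a later read of that call saw a nonzero tag that differed from the first one.
So an update followed the linearization point of that call.
Otherwise the link was dropped.
This happened in a \op{CL($i$)}, after an update of $L[i]$ by $p$, after failed CAS attempts of an \op{SC()}, or after \op{Renew()} or \op{VL()} read a tag other than $d[i].\mathit{tag}$ and $0$.
In the last two cases an update had occurred, by the previous paragraph and Lemma~\ref{lem:link}(a).
In every case $p$ is not valid.
\end{proof}

We can now state the main results.
For private memory, a word holds a value and $O(\log(nm))$ further bits.
A process stores at most $n(D+1)$ windows, each with $O(m+n)$ pairs, and this dominates its other data.
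The next two theorems thus follow from Theorems~\ref{thm:complexity}, \ref{thm:hi}, and~\ref{thm:lin}.

\begin{theorem}\label{thm:main1}
Let $n\ge2$ and $1\le\tau\le m$.
There is a deterministic linearizable implementation of $m$ LL/SC objects for $n$ processes, each with up to $\tau$ outstanding \op{LL()} operations, from $m$ CAS objects and $n$ single-writer registers.
Every operation takes at most eight shared memory steps.
Each CAS object stores a value and $O(\log(n\tau))$ further bits, and each register stores $O(\log(n\tau))$ bits.
Each process uses $O(n(n+\tau)(n+m))$ words of private memory.
\end{theorem}

\begin{theorem}\label{thm:main2}
For the same parameters, there is a randomized implementation from $m+n+1$ CAS objects and $m+18n+1$ FAID objects that is linearizable and QHI-preserving for all outcomes of the coin flips.
Every operation takes $O(1)$ expected shared memory steps against the weak adaptive adversary.
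Apart from the $m$ values, each base object stores $O(\log(n\tau))$ bits.
Private memory is bounded as in Theorem~\ref{thm:main1}.
\end{theorem}

Both theorems include \op{Swap()} if the $m$ base objects that hold the values support it.

\begin{corollary}\label{cor:opt}
Let values have $\beta\ge\log(n\tau)$ bits, and let base objects have $O(\beta)$ bits.
The least number of CAS objects and registers from which $m$ LL/SC objects can be implemented deterministically with $O(1)$ step complexity is $\Theta(m+n)$, for every $1\le\tau\le m$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:main1}.
One process can store any of the $2^{\beta m}$ vectors of values, and another process, starting in its initial state, can then read the vector.
So $\Omega(m)$ base objects are needed.
Aghazadeh and Woelfel~\cite{AW15} prove that a deterministic implementation of a single one-bit LL/SC object (with \op{VL()}) from $S$ bounded CAS objects and registers, with worst-case step complexity $T$, has $S\cdot T=\Omega(n)$.
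\end{proof}

\section{A Lower Bound for QHI LL/SC}

Theorem~\ref{thm:main2} cannot be strengthened from QHI-preserving to QHI.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $1\le\tau\le m$.
Consider an implementation of $m$ LL/SC objects from arbitrary base objects that allows $\tau$ outstanding \op{LL()} operations per process.
Suppose that it is linearizable and QHI for all outcomes of the coin flips, and that an operation running alone from a quiescent state can terminate.
Then its shared memory has at least $2^{n\tau}$ reachable states.
\end{theorem}
\begin{proof}
For a set $B\subseteq\{1,\dots,n\}\times\{1,\dots,\tau\}$ and a process $p$, define a sequential execution $E_p(B)$ in three phases.
First, $p$ calls \op{LL($1$)}, \dots, \op{LL($\tau$)}, with coin flips that do not depend on $B$.
Second, for each $i\le\tau$ with $(p,i)\notin B$, some other process calls \op{LL($i$)} and then an \op{SC()} that stores the same value.
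Third, each $q\ne p$ calls \op{LL($i$)} for each $i$ with $(q,i)\in B$.

At the end all objects have their initial values, and the set of open links is $B$.
By QHI, the resulting memory state $\mu(B)$ does not depend on $p$.

Suppose that $\mu(B)=\mu(B')$ and $(p,i)\in B\setminus B'$.
Process $p$ has the same private state after $E_p(B)$ as after $E_p(B')$, since it takes steps only in the first phase.
A solo \op{SC()} by $p$ on object $i$, with the same coin flips, therefore gives the same response after both executions.
But it must succeed after the first and fail after the second.
So $\mu$ is injective.
\end{proof}

\section{Implemented LL/SC in Other Algorithms}

Taking $\tau=m$ in Theorem~\ref{thm:main1}, any deterministic algorithm that uses $m$ LL/SC objects can run on $m$ CAS objects and $n$ registers, with at most eight steps for each original step.
Nothing needs to be known about how it uses links.
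There is a similar statement for history independence.

\begin{corollary}\label{cor:compile}
Let $\mathcal A$ be a deterministic linearizable implementation of an object from $m$ LL/SC objects.
Suppose that an operation of $\mathcal A$ applies \op{SC()} or \op{VL()} to an object only after applying \op{LL()} to it within the same operation.
Suppose also that, in quiescent states, the values of the LL/SC objects are determined by the abstract state.
Then the object has a linearizable QHI implementation from $O(m+n)$ CAS and FAID objects, which store $O(\log(nm))$ bits each apart from those values.
It takes $O(1)$ expected steps per step of $\mathcal A$ against the weak adaptive adversary.
\end{corollary}
\begin{proof}
Before an operation returns, let it call \op{CL($i$)} for each $i$ on which it has called \op{LL()}.
This at most doubles its number of steps, and it changes no response, by the first assumption.
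Now use Algorithm~2 with $\tau=m$.
Every quiescent state of the result is a settled state of Algorithm~2.
By Theorems~\ref{thm:hi} and~\ref{thm:lin}, its shared memory consists of zeros and the values that the LL/SC objects have in the corresponding execution of $\mathcal A$.
\end{proof}

Leases do not need CAS.
An \emph{ABA-detecting register}~\cite{AW15} is a multi-writer register whose read also reports whether a write has occurred since the caller's previous read, or since the start if there was none.
Implementing one from bounded registers takes at least $n-1$ of them~\cite{AW15}.
This cost too is paid only once.

\begin{corollary}
There is a deterministic linearizable implementation of $m$ ABA-detecting registers from $m+n$ read/write registers, with $O(1)$ steps per operation.
Apart from the values, each register stores $O(\log(nm))$ bits.
\end{corollary}
\begin{proof}
Use Algorithm~1 with $\tau=m$ and without \op{SC()}.
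A write is a \op{Swap()} whose response is not needed, so it can use a plain write to $L[i]$.
Initialize every $d[i]$ to the initial content of $L[i]$, as if all processes had linked to all objects at the start.
These links need no leases, because $\bot$ is never written.

A read calls \op{VL($i$)}.
If this returns true, the read returns $d[i].\mathit{val}$, reports no write, and linearizes with the \op{VL()}.
Otherwise it returns the result of \op{LL($i$)}, reports a write, and linearizes with the \op{LL()}.
In both cases the caller's link is open just after the linearization point, and only a write can close it.
So the next read reports correctly.
\end{proof}

\section{Conclusion}

The number of shared objects needed for constant-step LL/SC does not depend on the number of outstanding links.
For word-sized values, $m$ unrestricted LL/SC objects can be implemented deterministically from $\Theta(m+n)$ CAS objects and registers, and no fewer.
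With randomization and FAID objects, $O(m+n)$ base objects also suffice to preserve quiescent history independence, although they do not suffice in general for the LL/SC objects to be QHI themselves.

Three questions remain open.
The first is how much private memory is necessary when shared memory is linear, and in particular whether $O(\tau)$ words per process are enough.
The second is whether Theorem~\ref{thm:main2} can be achieved deterministically for $\tau=m$.
The third concerns the additive term $n$.
The lower bound of~\cite{AW15} does not cover fetch-and-add, and we do not know whether a single LL/SC object needs $\Omega(n)$ shared bits when arbitrary primitives are allowed.

\end{document}
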